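# The Communication Cost of a Multiple Follower Stackelberg Equilibrium: First-Order Methods Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Stackelberg games in which $k$ followers play a smooth, strongly monotone game and each cost function is known only to its owner. Fully first-order methods find an $\epsilon$-stationary Stackelberg equilibrium by asking the players for gradients. We ask whether any other form of interaction could do better, and show that none can. Let $N$ be the dimension of the leader's strategy and of the followers' joint strategy. Once $k$ and $N$ are at least polylogarithmic in $1/\epsilon$, the randomized communication complexity of the problem is $\Theta(kN\epsilon^{-2})$ bits. For scalar strategies this is $\Theta(k^2\epsilon^{-2})$. A fully first-order protocol attains the upper bound. The lower bound allows each player unlimited computation on its whole cost function, and it holds even when the leader has a public linear cost and only sets individual subsidies. In contrast, a Nash equilibrium of the followers costs $O(N\log^2(1/\epsilon))$ bits, and stationary subsidies for a potential game cost $O(N\epsilon^{-2})$ bits.

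## 1 Introduction

A regulator who sets tolls, prices or subsidies must anticipate how a population of interacting agents will react. In the Stackelberg model of this situation, the leader chooses a strategy, the followers settle at a Nash equilibrium, and the leader pays a cost that depends on both. This cost is generally nonconvex in the leader's strategy, so the usual goal is a stationary point.

Niu, Wang and Ziani (2025) proposed to reach such a point with gradients alone, and stated a bound of $O(k^2\epsilon^{-6-\alpha})$ gradient evaluations for $k$ followers. They asked for lower bounds, and whether the dependence on $k$ can be reduced. Ho, Niu, Vitercik and Wang (2026) later obtained $\tilde O(k^2\epsilon^{-2})$ evaluations, and saved a factor of $k$ when the game has a symmetric Jacobian.

A lower bound on gradient queries would answer only part of the question, because a follower knows its own cost function. It could report a best response, solve a global optimization problem, or summarize its behavior over a large region in one message. The resource that all such procedures consume is communication. We determine this cost up to a constant factor, and find that gradients already achieve it.

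### 1.1 Our Contributions

The results are for fixed smoothness and monotonicity constants, with $k\ge C\log(1/\epsilon)$ and $N\ge C\log^2(1/\epsilon)$.

- First, we prove that every randomized protocol needs $\Omega(kN\epsilon^{-2})$ bits, even if broadcasting is free (Theorem 5.1). To our knowledge, this is the first communication lower bound for stationary Stackelberg equilibria. It implies a query lower bound for every finite-precision oracle answered by individual followers (Corollary 5.5).
- Second, we match it with a fully first-order protocol, with no logarithmic loss (Theorem 4.1). For subsidies in potential games, a variant needs only $O(N\epsilon^{-2})$ bits (Corollary 4.2). Asymmetric interaction therefore provably costs a factor of $k$.
- Third, the same construction shows that $p$ workers minimizing an average of smooth nonconvex functions need $\Omega(\sqrt p\,N\epsilon^{-2})$ bits (Corollary 5.6). This matches the uplink cost of MARINA (Gorbunov et al., 2021) up to word length.

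### 1.2 Related Work

We discuss (i) first-order methods for hierarchical problems, (ii) oracle lower bounds, and (iii) communication complexity.

**Stackelberg Games and Bilevel Optimization.** For one follower, Kwon et al. (2023) analyzed a fully first-order penalty method, and Chen, Ma and Zhang (2025) obtained the rate $\tilde O(\epsilon^{-2})$. The closest works with several followers are the two cited above. Our protocol combines known ideas: the finite-difference transpose of Ho et al. (2026), the simultaneous updates of Dagréou et al. (2022), unbiased rounding (Alistarh et al., 2017), and the compression of successive differences (Gorbunov et al., 2021). The main novelty of this paper is the lower bound.

**Oracle Lower Bounds.** Carmon et al. (2020) proved that $\Omega(\epsilon^{-2})$ gradient queries are needed in high dimension. Chen, Ji and Zhang (2025) study the condition number with one follower. Ou, Paudice and Wang (2026) and Zhou, Liu and Suzuki (2026) obtain the exponent two in fixed dimension. Xia and Yuan (2026) attach an estimation task to each step of a hidden chain to bound function-value queries. We also use a hidden path with a cost at each step. Our additional difficulty is that the players together know the whole function.

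**Communication Complexity.** Hart and Mansour (2010) and Babichenko and Rubinstein (2017, 2020) proved lower bounds for Nash equilibria of finite games. Babichenko, Dobzinski and Nisan (2019) did so for local search. The last three papers hide a path in the players' joint input, as we do. For convex optimization, see Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021). The nonconvex bounds of Huang et al. (2022) concern restricted algorithms built from compressors.

Our discrete problem is related to pointer chasing (Nisan and Wigderson, 1993) and hidden pointer chasing (Assadi, Chen and Khanna, 2019). Each of its steps resembles distributed mean estimation (Braverman et al., 2016). We analyze a step with a bound on the density of a sum, in the spirit of Bobkov and Chistyakov (2014).

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. Fix $\ell\ge3$. Constants in upper bounds depend only on $\ell$, and constants in lower bounds are absolute. We do not optimize them.

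### 2.1 Smooth Monotone Game

The leader chooses $x\in\mathbb R^N$. Follower $i\in[k]$ chooses $y_i\in\mathbb R^m$, where $N=km$, and has a continuously differentiable cost $g_i(x,y)$. The gradient operator is $V=(V_1,\dots,V_k)$, with $V_i=\nabla_{y_i}g_i$. We write $DV$ for its Jacobian in $(x,y)$, and $H=D_yV$.

**Definition 2.1.** An *incentive game* has costs $g_i(x,y)=\phi_i(y)-\langle x_i,y_i\rangle$, so that $x_i\in\mathbb R^m$ is a subsidy to follower $i$. It is a *potential incentive game* if $H$ is everywhere symmetric.

### 2.2 Stackelberg Game

Let $f(x,y)$ be the leader's cost. Under Assumption 1 below, the followers have a unique Nash equilibrium $y^*(x)$, which solves $V(x,y)=0$. Put $F(x)=f(x,y^*(x))$.

**Definition 2.2.** A pair $(x,y)$ is an *$\epsilon$-stationary Stackelberg equilibrium* if $\|\nabla F(x)\|\le\epsilon$ and no follower can lower its cost by more than $\epsilon$ by deviating from $y$.

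A game is *admissible* if it satisfies the following.

**Assumption 1 (Strong monotonicity).** $\langle V(x,y)-V(x,y'),y-y'\rangle\ge\|y-y'\|^2/\ell$ for all $x,y,y'$.

**Assumption 2 (Smoothness).** The maps $V$, $DV$, $f$ and $\nabla f$ are $\ell$-Lipschitz in $(x,y)$.

**Assumption 3 (Initialization).** $\|V(0,0)\|\le\ell$ and $F(0)-\inf F\le\ell$.

As in Ho et al. (2026), the followers' smoothness is imposed on $V$, which determines their behavior. Niu et al. (2025) instead impose it on the full Hessian of each $g_i$. Our theorems concern the former class.

### 2.3 Communication Protocol

Each player knows its own cost function and has unlimited computing power. The players write bits on a shared board and may use public and private coins. The board and the public coins determine who writes next. Each bit is a measurable function of the writer's information. At the end, the leader outputs $(x,y)$.

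A protocol must succeed with probability at least $2/3$ on every admissible game. Its *cost* is the largest number of bits it writes. Each bit is seen by everyone and counted once, so our lower bounds also cover private messages exchanged with a coordinator.

## 3 Stackelberg Games with Private Costs

Implicit differentiation gives

$$\nabla F(x)=\nabla_xf-(D_xV)^\top\lambda^*(x),\qquad \lambda^*(x)=H^{-\top}\nabla_yf,\tag{1}$$

with all derivatives taken at $(x,y^*(x))$. Since $\|H^{-1}\|\le\ell$, we have $\|\lambda^*\|\le\ell^2$, and the maps $y^*$, $\lambda^*$ and $\nabla F$ are $O(1)$-Lipschitz.

Follower $i$ knows the $i$th block row of $H$. To compute $H\lambda$ for a public $\lambda$, each follower writes $m$ numbers. To compute $H^\top\lambda$ directly, each writes $N$ numbers, which describe how every other follower affects it.

These cross effects cannot be dropped. Take $g_1=\frac12(y_1-x)^2$, $g_2=\frac12(y_2-y_1)^2$ and $f=\sin y_2$, so that $F(x)=\sin x$. The leader update of Niu et al. (2025) freezes the other followers' responses when differentiating in $x$. With exact inner solutions it is identically zero in this example. We therefore do not use their convergence theorem.

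Gradient descent based on (1) writes about $kN$ numbers per step, for about $\epsilon^{-2}$ steps. There are two natural ways to try to save. Followers could be sampled, or their reports compressed, so that the errors average out. They could also use their global knowledge to advance many steps per message. Section 5 shows that no combination of these, or of any other ideas, reduces the order of the worst-case cost.

## 4 The Fully First-order Protocol

### 4.1 Reformulation

Attach a multiplier to the constraint $V=0$. The gradient in $(x,y)$ of the Lagrangian $f-\langle\lambda,V\rangle$ is

$$U(x,y,\lambda)=\nabla f(x,y)-\sum_{i=1}^kDV_i(x,y)^\top\lambda_i .$$

By (1), $U(x,y^*(x),\lambda^*(x))=(\nabla F(x),0)$. Let $\lambda^{(i)}$ be $\lambda$ with all blocks except the $i$th set to zero. Differentiating the identity

$$g_i(x,y+\zeta\lambda^{(i)})-g_i(x,y)=\zeta\int_0^1\langle V_i(x,y+s\zeta\lambda^{(i)}),\lambda_i\rangle\,ds$$

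in $(x,y)$ shows that

$$u_i:=\frac{\nabla g_i(x,y+\zeta\lambda^{(i)})-\nabla g_i(x,y)}{\zeta}\quad\text{satisfies}\quad\|u_i-DV_i^\top\lambda_i\|\le\frac{\ell\zeta}2\|\lambda_i\|^2 .\tag{2}$$

### 4.2 Algorithm

**Intuition.** The iterates $y$ and $\lambda$ track their targets while $x$ takes steps of length $\tau=\Theta(\epsilon)$. After a short warm-up, the reports change by $O(\tau)$ per round and are needed only to accuracy $O(\tau)$. A constant number of bits per coordinate then suffices.

> **Algorithm 1.** Input: $\tau$ and $t_0$. Set $x^0=y^0=\lambda^0=0$ and $\alpha=\ell^{-3}$. For $t=0,1,\dots$:
>
> 1. At $(x^t,y^t,\lambda^t)$, the leader computes $u_0=\nabla f$. Follower $i$ computes $V_i$, and computes $u_i$ with $\zeta=\tau/(\ell(1+\|\lambda^t\|^2))$.
> 2. Round each coordinate of $V$ to the nearest multiple of $\tau/\sqrt N$. Round each coordinate of $u_0,\dots,u_k$, independently and without bias, to an adjacent multiple of $\tau/\sqrt{kN}$.
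> 3. Write the differences from the previous round's values (initially zero) in grid units, using $O(\log(2+|n|))$ bits for an integer $n$. Everyone now knows $\hat V$ and $\hat U=(\hat U_x,\hat U_y)=\hat u_0-\sum_{i\ge1}\hat u_i$.
> 4. If $t\ge t_0$ and $\|\hat U_x\|\le3\epsilon/4$, output $(x^t,y^t)$.
> 5. Set $y^{t+1}=y^t-\alpha\hat V$ and $\lambda^{t+1}=\lambda^t+\alpha\hat U_y$. Set $x^{t+1}=x^t-\tau\hat U_x/\|\hat U_x\|$ if $t\ge t_0$, and $x^{t+1}=x^t$ otherwise.

**Theorem 4.1.** *Let $\epsilon\le1/2$ and $N\ge C\log(1/\epsilon)$. For suitable $\tau=\Theta(\epsilon)$ and $t_0=O(\log(1/\epsilon))$, with probability at least $2/3$, Algorithm 1 finds an $\epsilon$-stationary Stackelberg equilibrium within $O(kN\epsilon^{-2})$ bits and $O(k\epsilon^{-2})$ gradient evaluations.*

Stopping the algorithm at this bit budget makes the cost bound hold on every run.

**Corollary 4.2.** *For admissible potential incentive games, $O(N\epsilon^{-2})$ bits suffice. In every admissible game, $O(N\log^2(1/\epsilon))$ bits suffice to approximate the Nash equilibrium $y^*(0)$ within $\epsilon$.*

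Both proofs are in Appendix A.1.

## 5 Lower Bound Analysis

We begin with the main theorem. Section 5.1 outlines the argument, and Sections 5.2 and 5.3 give its two parts.

**Theorem 5.1.** *There are absolute constants $C,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $k\ge C\log(1/\epsilon)$ and $N\ge C\log^2(1/\epsilon)$, then every protocol that finds $x$ with $\|\nabla F(x)\|\le\epsilon$ has cost*

$$\Omega\big(kN\epsilon^{-2}\big).$$

*This holds even for admissible incentive games in which the leader's cost is one fixed, public, linear function.*

### 5.1 Proof Sketch

We hide a sequence of $T=\Theta(\epsilon^{-2})$ unit vectors among $p=\Theta(k)$ followers, whom we call *holders*. Each vector is the address of $p$ shares, one per holder, whose normalized sum is the next vector. No holder knows which of its shares matter. On every other step, recovering the sum takes $\Omega(kN)$ bits. We show that the holders cannot usefully discuss a step before they have nearly located its address, so these costs add up.

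We then build a smooth function whose approximately stationary points all reveal the end of the sequence. Descent on this function runs a binary counter with $\log_2T$ registers of geometrically increasing scale. This keeps the Hessian bounded and the total decrease $O(T)$, even when $T$ is far larger than the dimension.

### 5.2 The hidden path problem

Let $T=2^J$ with $J\ge1$. Let $p,d$ be integers such that

$$C_*J\le p\le d,\qquad d\ge C_*J^2,\tag{3}$$

where $C_*$ is a large absolute constant. Put $d'=\lfloor d/J\rfloor$. Then $d'\ge d/(2J)\ge\frac12\max\{C_*J,\sqrt{C_*d}\}$, so

$$d^3T^2\,2^{-d'}\le10^{-3}.\tag{4}$$

Put $\delta=2^{-41}$. In each dimension $D\in\{d,d'\}$, fix a code of $2^{20D}$ unit vectors at pairwise distance at least $2\delta$. To obtain one, take a maximal $2\delta$-separated subset of the unit ball of $\mathbb R^{D-1}$ and lift it to a hemisphere. By volume, it has at least $(2\delta)^{-(D-1)}\ge2^{20D}$ points.

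For $t\ge1$, let $D_t=d$ if $t$ is odd and $D_t=d'$ if $t$ is even. Let $\mathcal C_t$ be the code in dimension $D_t$. Let $\mathcal C_0=\{c_0\}$ consist of a dummy symbol.

**Definition 5.2 (Hidden path problem).** Draw $c_t\in\mathcal C_t$ uniformly and independently for $1\le t\le T$. For every $0\le t<T$ and $c\in\mathcal C_t$, holder $i\in[p]$ receives a *card*. The card contains a bit, which says whether $i$ *claims* $(t,c)$, and a *share* $X_{i,t,c}\in\mathbb R^{D_{t+1}}$.

- *True cards* ($c=c_t$). Every holder claims $(t,c_t)$. With fresh independent standard Gaussian vectors $Z_1,\dots,Z_p$ and their average $\bar Z$,
$$X_{i,t,c_t}=\frac{c_{t+1}}{\sqrt p}+\frac{Z_i-\bar Z}{\sqrt d}.\tag{5}$$
- *Decoy cards* ($c\ne c_t$). These are drawn independently. The claim bit is $1$ with probability $2^{-11D_t}$. The share is independent of the bit and has the marginal law of one share in (5).

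Each holder sees only its own cards and is not told which are true. The goal is to output $c_{T-1}$ from the board and the public coins.

By (5), $p^{-1/2}\sum_iX_{i,t,c_t}=c_{t+1}$.

**Lemma 5.3.** *A protocol that writes at most $pdT/2$ bits solves the hidden path problem with probability at most $1/100$.*

### 5.3 Embedding the path in a game

Call a deal of cards *regular* if each decoy pair $(t,c)$ is claimed by at most one holder, and every matrix $X_{t,c}=[X_{1,t,c},\dots,X_{p,t,c}]$ has norm at most $9$. A deal is regular with probability at least $99/100$ (Lemma B.2).

**Lemma 5.4.** *There are absolute constants $C_0\ge1\ge\gamma_0>0$ and functions $h_i:\mathbb R^{d+(J-1)d'}\to\mathbb R$, with $h_i$ determined by the cards of holder $i$, as follows. Put $h=(h_1,\dots,h_p)$ and $G=p^{-1/2}\sum_ih_i$. On every regular deal:*

1. *$h(0)=0$, $\|Dh\|\le C_0\sqrt T$, $Dh$ is $C_0$-Lipschitz, and $G\ge-C_0T$.*
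2. *From any $z$ with $\|\nabla G(z)\|<\gamma_0$, one can read off $c_{T-1}$ without knowing any card.*

The two lemmas are proved in Appendices A.2 and A.3. We now combine them.

*Proof of Theorem 5.1.* Let $T$ be the largest power of two with $C_0\sqrt T\epsilon<\gamma_0$. Put $p=\lfloor k/4\rfloor$ and $d=pm$. For suitable $C$ and $\epsilon_0$, we have $T\ge2$ and (3) holds. Define

$$\tilde h(z)=\frac{h(\sqrt Tz)}{C_0T},\qquad\tilde G(z)=\frac{G(\sqrt Tz)}{C_0T}.$$

On a regular deal, $\|D\tilde h\|\le1$, $D\tilde h$ is $1$-Lipschitz, and $\tilde G(0)-\inf\tilde G\le1$. Any point with $\|\nabla\tilde G\|\le\epsilon$ reveals $c_{T-1}$.

Followers $1,\dots,p$ are the holders. The remaining followers own at least $3d$ coordinates. Let $P$ select $d+(J-1)d'\le2d$ of those coordinates. With $y_{i,1}$ the first coordinate of $y_i$, set

$$g_i(x,y)=\tfrac12\|y_i\|^2-\langle x_i,y_i\rangle-\mathbf 1[i\le p]\;y_{i,1}\,\tilde h_i(Py),\qquad f(x,y)=\frac1{\sqrt p}\sum_{i\le p}(y_{i,1}-x_{i,1}).$$

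This is an incentive game. Its gradient operator is $V(x,y)=y-x-E\tilde h(Py)$, where $E$ inserts a vector into the holders' first coordinates. Since $E$ and $P$ use disjoint coordinates,

$$|\langle v,E\,D\tilde h\,Pv\rangle|\le\|E^\top v\|\,\|Pv\|\le\tfrac12\|v\|^2 .$$

Hence $V$ is $\frac12$-strongly monotone in $y$. It is $3$-Lipschitz, $DV$ is $1$-Lipschitz, and $V(0,0)=0$. The function $f$ is linear and $\sqrt2$-Lipschitz. At equilibrium, $Py=Px$ and $y_{i,1}-x_{i,1}=\tilde h_i(Px)$ for $i\le p$. Thus $F(x)=\tilde G(Px)$, and the game is admissible on every regular deal.

Each holder can construct its cost from its own cards, and all other costs are public. The holders can therefore simulate any protocol for the game, using public coins for the other players. On irregular deals they write $0$ wherever the protocol is undefined, and stop at its bit budget. This solves the hidden path problem with probability at least $2/3-1/100$. By Lemma 5.3, the cost exceeds $pdT/2=\Omega(kN\epsilon^{-2})$. ∎

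**Corollary 5.5 (Arbitrary oracles).** *In the setting of Theorem 5.1, suppose that each query is answered by one follower with $L$ bits, computed in any way from the query and that follower's cost. Then $\Omega(kN\epsilon^{-2}/L)$ queries are necessary.*

*Proof.* Write the answers on the board. Everyone can compute the next query from them and the public coins. ∎

With $w$-bit words, this gives $\Omega(k\epsilon^{-2}/w)$ full gradients or Hessian-vector products. If followers report only their own partial gradients or their best responses, it gives $\Omega(k^2\epsilon^{-2}/w)$ queries.

**Corollary 5.6 (Distributed optimization).** *Suppose $p$ workers hold functions $q_i:\mathbb R^N\to\mathbb R$ with $1$-Lipschitz gradients, and their average $\bar q$ satisfies $\bar q(0)-\inf\bar q\le1$. Let $C\log(1/\epsilon)\le p\le N/2$, $N\ge C\log^2(1/\epsilon)$ and $\epsilon\le\epsilon_0p^{-1/4}$. Then publicly identifying a point with $\|\nabla\bar q\|\le\epsilon$ costs $\Omega(\sqrt p\,N\epsilon^{-2})$ bits.*

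*Proof.* Construct $\tilde h$ for accuracy $p^{1/4}\epsilon$ with $d=\lfloor N/2\rfloor$, ignoring unused coordinates. Put $q_i(z)=\sqrt p\,\tilde h_i(p^{-1/4}z)$. On regular deals, these functions have $1$-Lipschitz gradients and average $\tilde G(p^{-1/4}z)$. Lemma 5.3 gives the bound $pdT/2$, with $T=\Theta(p^{-1/2}\epsilon^{-2})$. ∎

**Conclusion.** In the stated range, a stationary Stackelberg equilibrium with private costs takes $\Theta(kN\epsilon^{-2})$ bits. Second-order information, exact best responses and unlimited local computation can improve on a fully first-order protocol by at most a constant factor.

**Future Work.** Three questions remain. First, our embedding needs $k\ge C\log(1/\epsilon)$, and we do not settle the case of a fixed number of followers. Second, we do not track the dependence on the condition number. Third, we do not know whether the bound for potential incentive games is tight.

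## A Missing Proofs

### A.1 Proofs of Theorem 4.1 and Corollary 4.2

Here $C$ denotes constants that depend only on $\ell$.

**Rounding.** Condition on the past. The $2N$ coordinates of the rounding error in $\hat U$ are independent. By Hoeffding's lemma, each is subgaussian with variance proxy $(k+1)\tau^2/(4kN)\le\tau^2/(2N)$. Such a variable $\xi$ satisfies $\mathbb E\exp(N\xi^2/(2\tau^2))\le\sqrt2$. By Markov's inequality, the error has norm above $2\tau$ with probability at most $2^Ne^{-2N}\le e^{-N}$.

By the hypothesis on $N$, with probability at least $2/3$ this happens in none of the first $C\tau^{-2}$ rounds. We work on that event. By (2), in each round $\|\hat U-U\|\le3\tau$ and $\|\hat V-V\|\le\tau$.

**Tracking.** The maps $y\mapsto y-\alpha V(x,y)$ and $I-\alpha H^\top$ are contractions with factor $q=\sqrt{1-\ell^{-4}}$. Put $a_t=\|y^t-y^*(x^t)\|$ and $b_t=\|\lambda^t-\lambda^*(x^t)\|$, so that $a_0,b_0\le\ell^2$. We have

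$$U_y(x^t,y^t,\lambda^t)=-H(x^t,y^t)^\top\big(\lambda^t-\lambda^*(x^t)\big)+U_y\big(x^t,y^t,\lambda^*(x^t)\big),$$

and the last term has norm at most $Ca_t$. Since $x$ moves by at most $\tau$,

$$a_{t+1}\le qa_t+C\tau,\qquad b_{t+1}\le qb_t+C(a_t+\tau).$$

Hence $a_t+b_t\le C((t+1)q^t+\tau)$. Choose $t_0=O(\log(1/\tau))$ so that $(t+1)q^t\le\tau$ for all $t\ge t_0$. For these $t$,

$$\|\hat V\|\le C\tau,\qquad\|\hat U-(\nabla F(x^t),0)\|\le C\tau.\tag{6}$$

**Descent.** Take $\tau$ to be a small enough constant multiple of $\epsilon$. In a round $t\ge t_0$ that does not stop,

$$F(x^{t+1})\le F(x^t)-\tau\|\hat U_x\|+C\tau^2\le F(x^t)-\tau\epsilon/2.$$

There are at most $2\ell/(\tau\epsilon)$ such rounds, and each round uses $2k+1$ gradients. At termination, (6) gives $\|\nabla F(x^t)\|\le\epsilon$. Each $g_i$ is $(1/\ell)$-strongly convex in $y_i$, so a deviation gains at most $\ell\|V_i\|^2/2\le C\tau^2\le\epsilon$.

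**Bits.** Suppose a vector of $n$ reported numbers changes by Euclidean norm $\Delta$, and its grid has spacing at least $\tau/\sqrt n$. The integer differences then have average magnitude at most $2+\Delta/\tau$. By concavity of the logarithm, they take $O(n\log(2+\Delta/\tau))$ bits.

For $t>t_0$, (6) shows that $(x,y,\lambda)$ has moved by $O(\tau)$ since the previous round. So $V$ and $u_0$ change by $O(\tau)$. The vector $DV_i^\top\lambda_i$ changes by at most $\ell\|\lambda_i^t-\lambda_i^{t-1}\|+C\tau\|\lambda_i^t\|$. Summing squares over $i$ and using (2), the concatenation of the $u_i$ changes by $O(\tau)$. Such a round costs $O(kN)$ bits.

For $t\le t_0$, the concatenated reports have norm $O(1)$, so these rounds cost $O(kN\log^2(1/\epsilon))$ bits in total. This proves Theorem 4.1.

**The corollary.** In a potential incentive game, $DV^\top\lambda=(-\lambda,H\lambda)$. Follower $i$ replaces $u_i$ by the $m$ numbers $[V_i(x,y+\zeta\lambda)-V_i(x,y)]/\zeta$. Together these approximate $H\lambda$ within $\tau/2$. Round all reports to the nearest multiple of $\tau/\sqrt N$. The same analysis applies, with $4N$ numbers per round. For the Nash equilibrium, run only the update of $y$, for $t_0$ rounds. ∎

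### A.2 Proof of Lemma 5.3

Put $n_t=pd\lceil t/2\rceil$ and $n=n_{T-1}=pdT/2$. By fixing coins and padding, we may assume that the protocol is deterministic and writes exactly $n$ bits. Let $\Pi_t$ be its first $n_t$ bits. The inputs that produce a given prefix $\sigma$ form a product set $\prod_i\mathcal R_{i,\sigma}$.

Let $e_t=(e_{1,t},\dots,e_{p,t})$ be the contents of the true cards of step $t$, and let $\nu_t$ be its law. The $e_t$ are independent, and $e_t$ determines $c_{t+1}$. Let $\mathbb P_t$ be the deal in which true cards are placed only at steps $0,\dots,t$, and all later cards are decoys. The real deal is $\mathbb P_{T-1}$. Let $Q_t$ be the law of $(e_{<t},\Pi_t)$ under $\mathbb P_{t-1}$, with $Q_0$ trivial. Put $\theta=2^{-d'}$ and $\eta=4d^3T\theta$.

We prove the following by induction on $t\le T-1$.

> $(\mathrm I_t)$ Under $\mathbb P_t$, the law of $(e_{<t},\Pi_t,e_t)$ is within total variation distance $t\eta$ of $Q_t\otimes\nu_t$.

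The case $t=0$ holds because $\Pi_0$ is empty. Assume $(\mathrm I_t)$ for some $t\le T-2$, and write $D=D_{t+1}$. Under $\mathbb P_t$ and given $e_{\le t}$, the holders' inputs are independent. The law $\mathsf P_i$ of the input of holder $i$ depends only on $(e_{<t},e_{i,t})$, because $e_{<t}$ determines the positions $c_0,\dots,c_t$.

**Step 1: short lists miss the next address.** For each $i$, let $\mathcal B_i\subseteq\mathcal C_{t+1}$ be a function of $(e_{<t},e_{i,t},\Pi_{t+1})$ with at most $K$ elements. We claim that

$$\mathbb P_t\Big(c_{t+1}\in\bigcup_i\mathcal B_i\Big)\le t\eta+pK2^{-16D}.\tag{7}$$

Given $(e_{<t},\Pi_t,e_t)$, the rest of $\Pi_{t+1}$ can be generated as follows. Each holder privately samples an input from $\mathsf P_i(\,\cdot\mid\mathcal R_{i,\Pi_t})$, or uses a default input if that event is null. The holders then continue the protocol.

By $(\mathrm I_t)$, replacing the law of $(e_{<t},\Pi_t,e_t)$ by $Q_t\otimes\nu_t$ changes the probability in (7) by at most $t\eta$. Now fix $(e_{<t},\Pi_t)$ and regard it as public. What remains is a private-coin protocol with $n_{t+1}-n_t$ bits on inputs $e_t\sim\nu_t$, after which holder $i$ knows $\mathcal B_i$. Lemma B.1 and a union bound give (7).

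**Step 2: few cards have been discussed.** Fix $e_{\le t}$ and $\sigma=\Pi_{t+1}$, and put $\alpha_i=\mathsf P_i(\mathcal R_{i,\sigma})$. Let $\mu$ be the law of a decoy card at step $t+1$. Let $\mu'$ be the marginal law of one true card at that step. By construction, $\mu\ge2^{-11D}\mu'$.

When $\alpha_i>0$, define for $c\in\mathcal C_{t+1}$

$$L_{i,c}(e)=\frac{\mathsf P_i(\mathcal R_{i,\sigma}\mid\text{the card at }(t+1,c)\text{ is }e)}{\alpha_i},\qquad\Delta_{i,c}=\mathbb E_{\mu'}(1-L_{i,c})_+ .$$

Conditioning $\mathsf P_i$ on $\mathcal R_{i,\sigma}$ gives a law with relative entropy $\ln(1/\alpha_i)$. Its marginal at the card $(t+1,c)$ is $L_{i,c}\,\mu$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Moreover, $L\ln L-L+1\ge\frac12(1-L)_+^2$ for $L\ge0$. Therefore

$$\ln\frac1{\alpha_i}\ \ge\ \frac12\sum_c\mathbb E_\mu(1-L_{i,c})_+^2\ \ge\ \frac{2^{-11D}}2\sum_c\Delta_{i,c}^2 .$$

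Let $\mathcal B_i=\{c:\Delta_{i,c}>\theta\}$ if $\alpha_i\ge\theta2^{-n}$, and $\mathcal B_i=\emptyset$ otherwise. This list is a function of $(e_{<t},e_{i,t},\sigma)$. Since $n+d'\le d^2T$, its size is at most

$$K=2\,d^2T\,\theta^{-2}\,2^{11D}.$$

A prefix has conditional probability $\prod_i\alpha_i$, and there are at most $2^n$ prefixes. So the probability that some $\alpha_i$ is below $\theta2^{-n}$ is at most $\theta$.

**Step 3: placing the next true cards.** Under $\mathbb P_{t+1}$ and given $e_{\le t+1}$, a prefix $\sigma$ with all $\alpha_i>0$ has probability $\prod_i\alpha_iL_{i,c_{t+1}}(e_{i,t+1})$. Hence the distance in $(\mathrm I_{t+1})$ is at most

$$\mathbb E_{Q_{t+1}\otimes\nu_{t+1}}\Big(1-\prod_iL_{i,c_{t+1}}(e_{i,t+1})\Big)_+\ \le\ \mathbb E_{Q_{t+1}}\min\Big\{1,\sum_i\Delta_{i,c_{t+1}}\Big\}.$$

Here we used $(1-\prod_iL_i)_+\le\sum_i(1-L_i)_+$, so only the one-holder marginals of $\nu_{t+1}$ matter. The sum on the right is at most $p\theta$, unless some $\alpha_i<\theta2^{-n}$ or $c_{t+1}\in\bigcup_i\mathcal B_i$. By (7) and $D\ge d'$, the distance is at most

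$$p\theta+\theta+t\eta+2pd^2T\theta^{-2}2^{-5D}\le(t+1)\eta.$$

This completes the induction.

**Conclusion.** The protocol's output is a list of size one determined by $\Pi_{T-1}$. By (7) with $t=T-2$, it equals $c_{T-1}$ with probability at most $(T-1)\eta$ under $\mathbb P_{T-2}$. This event depends only on $(e_{<T-1},\Pi_{T-1})$. By $(\mathrm I_{T-1})$, its probability under the real deal is at most $2T\eta$. By (4), this is below $1/100$. ∎

### A.3 Proof of Lemma 5.4

Here $C$ denotes absolute constants.

**Construction.** Write $z=(z_1,\dots,z_J)$, with $z_1\in\mathbb R^d$ and $z_j\in\mathbb R^{d'}$ for $j\ge2$. For $1\le t<T$, let $j(t)$ be the position of the lowest nonzero binary digit of $t$, counting from $1$. The code $\mathcal C_t$ then lies in the space of the register $z_{j(t)}$.

Put $\Lambda=4/\delta^2$ and $R=400\Lambda$. For a codeword $c$, define

$$s_c(v)=\frac2{\delta^2}\langle c,v\rangle-\Big(\frac2{\delta^2}-1\Big)\|v\|.$$

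For $v\ne0$ and $\hat v=v/\|v\|$, this equals $\|v\|(1-\|\hat v-c\|^2/\delta^2)$. So the cones $\{s_c>0\}$ of distinct codewords are disjoint. Also $s_c(c)=1$, $s_c(v)\le\|v\|$, and $s_c$ is $\Lambda$-Lipschitz. For $v\ne0$,

$$\langle\nabla s_c(v),v\rangle=s_c(v),\qquad\langle\nabla s_c(v),c\rangle\ge1,\qquad\|\nabla^2s_c(v)\|\le\Lambda/\|v\|.\tag{8}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $0\le\psi'\le2$. Set

$$r_j=R\,2^{j/2},\qquad M_j=R+r_j/J,\qquad A_j(\rho)=\min\{\rho,M_j\},$$

$$B_j(s)=\Big(\min\big\{8R(s-\tfrac12),\ 2M_j,\ 2M_j(3-s/r_j)\big\}\Big)_+,\qquad\omega_j(s)=\int_0^sB_j .$$

Then $\omega_j$ vanishes for $s\le\frac12$, and $0\le\omega_j\le6r_jM_j$. Put $E_0=0$ and $E_j=2E_{j-1}+6r_jM_j$. This gives

$$E_j=6r_j^2\sum_{l=1}^j\big(2^{-l/2}+1/J\big)\le21r_j^2.\tag{9}$$

The function $h_i$ has three parts.

*Confinement.* Let $\Theta(z)=\sum_j\int_0^{\|z_j\|}A_j$. It pulls every register toward zero.

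*Counter.* For $1\le t<T$ and $j=j(t)$, put

$$\psi^i_t(z)=\sum_{c:\ i\text{ claims }(t,c)}\psi\big(s_c(z_j)/r_j\big),\qquad\omega^i_t(z)=\sum_{c:\ i\text{ claims }(t,c)}\omega_j\big(s_c(z_j)\big).$$

Near any point, each sum has at most one nonzero term. Set $S^i_{0,u}=0$ for all $u$. For $j\ge1$, a multiple $u$ of $2^j$ in $[0,T)$, and $t=u+2^{j-1}$, define

$$S^i_{j,u}=(1-\psi^i_t)\,S^i_{j-1,u}+\psi^i_t\,\big(S^i_{j-1,t}-E_{j-1}\big)-\omega^i_t .\tag{10}$$

By induction, $S^i_{j,u}$ depends only on $z_1,\dots,z_j$ and takes values in $[-E_j,0]$.

*Pointer.* A *state* is a tuple $a=(a_1,\dots,a_J)$ in which $a_j$ is either $0$ or a codeword for register $j$. Its *index* is $t(a)=\sum_j2^{j-1}\mathbf 1[a_j\ne0]$. Its *address* $c(a)$ is $a_{j(t(a))}$ if $t(a)\ge1$, and $c_0$ otherwise. Define probability weights

$$w_j(c;z_j)=\psi\big(s_c(z_j)/r_j\big),\qquad w_j(0;z_j)=1-\sum_cw_j(c;z_j).$$

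Let $\chi(v)=(1-\psi(\|v\|/R))\,v$. It satisfies $\|\chi\|\le2R$ and $\|D\chi\|\le5$, and $D\chi=I$ when $\|v\|\le R$. Put

$$\Phi_i(z)=\sum_{a:\ t(a)\le T-2}\ \prod_{j}w_j(a_j;z_j)\ \big\langle X_{i,t(a),c(a)},\ \chi(z_{j(t(a)+1)})\big\rangle .$$

Finally, with $\Phi=p^{-1/2}\sum_i\Phi_i$, define

$$h_i=\frac{\Theta+S^i_{J,0}}{\sqrt p}-\Phi_i,\qquad\text{so that}\qquad G=\Theta+\frac1p\sum_iS^i_{J,0}-\Phi .$$

**Proof of part 1.** All three parts vanish at $0$ and have locally Lipschitz gradients. It therefore suffices to bound their derivatives along a line with unit direction $v=(v_1,\dots,v_J)$. Dots denote these derivatives, and second derivatives are understood almost everywhere on the line.

The gradient of $\Theta$ in $z_j$ is the projection of $z_j$ onto the ball of radius $M_j\le2r_j$. So $\nabla\Theta$ is $1$-Lipschitz and has norm at most $C\sqrt T$.

The function $B_j$ is $8R$-Lipschitz, and $B_j(s_c(z_j))\le\min\{8R\|z_j\|,4r_j\}$. The derivatives of $\psi(s_c(z_j)/r_j)$ vanish unless $\|z_j\|\ge r_j$. By (8), for $j=j(t)$,

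$$|\dot\psi^i_t|\le\frac{C\|v_j\|}{r_j},\qquad|\ddot\psi^i_t|\le\frac{C\|v_j\|^2}{r_j^2},\qquad|\dot\omega^i_t|\le Cr_j\|v_j\|,\qquad|\ddot\omega^i_t|\le C\|v_j\|^2 .$$

Let $m_j$ and $m_j'$ be the suprema of $|\dot S^i_{j,u}|$ and $|\ddot S^i_{j,u}|$ over $u$ and the line. Differentiating (10) and using (9) gives

$$m_j\le m_{j-1}+Cr_j\|v_j\|,\qquad m_j'\le m_{j-1}'+C\|v_j\|^2+Cm_{j-1}\|v_j\|/r_j .$$

Thus $m_j\le C\sum_{l\le j}r_l\|v_l\|\le C\sqrt T$, and

$$m_J'\le C\sum_{l\le j\le J}2^{-(j-l)/2}\|v_l\|\|v_j\|\le C\sum_j\|v_j\|^2=C.$$

Now let $\lambda\in\mathbb R^p$ be a unit vector. The function $\sum_i\lambda_i\Phi_i$ has the same form as $\Phi_i$, with the shares replaced by the vectors $X_{t,c}\lambda$. By regularity these have norm at most $9$. The weights satisfy $\sum_{a_j}|\dot w_j|\le C/r_j$ and $\sum_{a_j}|\ddot w_j|\le C/r_j^2$, and $\sum_j1/r_j\le1$. By the product rule, $\sum_i\lambda_i\Phi_i$ and its first two derivatives are bounded by $C$.

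Since $\sum_i|\lambda_i|/\sqrt p\le1$, the gradient of $\sum_i\lambda_ih_i$ is $C$-Lipschitz and has norm at most $C\sqrt T$. Taking the supremum over $\lambda$ gives the bounds on $Dh$. Finally, $G\ge-E_J-18R\ge-CT$.

**Proof of part 2.** Put $\gamma_0=1/(8\Lambda)$ and suppose that $\|\nabla G(z)\|<\gamma_0$. At most two weights of register $j$ have nonzero gradient, and each such gradient has norm at most $2\Lambda/R$. Therefore

$$\|\nabla_{z_j}\Phi\|\le9\Big(5+2R\cdot\frac{4\Lambda}R\Big)\le117\Lambda\le R/3-1.\tag{11}$$

We examine the registers in the order $j=J,\dots,1$, starting from $u=0$. At register $j$, put $t=u+2^{j-1}$ and $\rho=\|z_j\|$. We claim that one of the following holds:

- *Digit 0:* $\rho\le R$. We keep $u$.
- *Digit 1:* $s_{c_t}(z_j)\ge2r_j$. We replace $u$ by $t$.

In the first case $\psi^i_t=0$ for all $i$, and in the second case $\psi^i_t=1$ for all $i$. So if the claim holds for all higher registers, then with those registers held fixed, $S^i_{J,0}$ equals $S^i_{j,u}$ plus a constant.

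Write $A=A_j(\rho)$. Let $c$ be the codeword with $s:=s_c(z_j)>\frac12$, if there is one. By (10),

$$\nabla_{z_j}G=A\hat z_j-\beta\,\nabla s_c(z_j)-\nabla_{z_j}\Phi,\tag{12}$$

where $A\hat z_j$ means $0$ at $z_j=0$. The middle term is absent if no such $c$ exists. Otherwise

$$\beta=\frac1p\sum_{i\text{ claims }(t,c)}\Big[B_j(s)+\frac{\psi'(s/r_j)}{r_j}\big(S^i_{j-1,u}-S^i_{j-1,t}+E_{j-1}\big)\Big].$$

The first term in the bracket lies in $[0,8RA]$. By (9), the second lies in $[0,42r_j]$. It vanishes unless $\rho\ge r_j$, and in that case $A\ge r_j/J$. Thus each bracket lies between $B_j(s)$ and $(8R+42J)A$.

Suppose that neither digit applies. Then $\rho>R$, so $A\ge R$. There are three cases.

1. *There is no such $c$, or $c\ne c_t$.* At most one holder contributes, so $\beta\le A/2$ by (3). By (8) and (11), $\langle\nabla_{z_j}G,\hat z_j\rangle\ge A/2-(R/3-1)\ge1$.
2. *$c=c_t$ and $s\le\rho/2$.* Put $v=z_j-sc$. Then $\|v\|\le3\rho/2$ and $\langle\hat z_j,v\rangle\ge\rho/2$. By (8), $\langle\nabla s_c,v\rangle\le0$. Hence $\langle\nabla_{z_j}G,v\rangle/\|v\|\ge A/3-(R/3-1)\ge1$.
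3. *$c=c_t$ and $\rho/2<s<2r_j$.* All holders contribute, so $\beta\ge B_j(s)\ge\min\{4s,2M_j\}\ge2A$. By (8), $\langle\nabla_{z_j}G,c\rangle\le A-2A+(R/3-1)\le-1$.

Each case contradicts $\|\nabla G(z)\|<\gamma_0$. This proves the claim.

Let $u$ now be the final value, and suppose that $u\le T-2$. Put $t=u+1$ and $j=j(t)$. Position $j$ is the lowest zero digit of $u$. So $\|z_j\|\le R$, and the step examined at register $j$ was $t$.

The weights are concentrated on a single state, whose index is $u$ and whose address is $c_u$. They do not change when $z_j$ alone is slightly perturbed, because $R<r_j$. By (5), $\nabla_{z_j}\Phi=c_t$. Equation (12) becomes

$$\nabla_{z_j}G=z_j-c_t-\beta\,\nabla s_c(z_j).$$

If $s_{c_t}(z_j)\ge3/4$, then $c=c_t$ and $\beta\ge2R$. By (8), $\langle\nabla_{z_j}G,c_t\rangle\le-R$, a contradiction.

Otherwise $\|z_j-c_t\|\ge1/(4\Lambda)=2\gamma_0$, because $s_{c_t}$ is $\Lambda$-Lipschitz and equals $1$ at $c_t$. If $c=c_t$, then (8) gives $\langle\nabla s_c,z_j-c_t\rangle\le s-1<0$, so $\|\nabla_{z_j}G\|\ge2\gamma_0$. In the remaining cases at most one holder contributes. The last term then has norm at most $8R^2\Lambda/p\le\gamma_0$ by (3), so $\|\nabla_{z_j}G\|\ge\gamma_0$. Both conclusions are contradictions.

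Therefore $u=T-1$. Its lowest digit is $1$, so $c_{T-1}$ is the unique codeword $c$ with $s_c(z_1)>0$. ∎

## B Auxiliary Lemmas

We use the geometric Brascamp–Lieb inequality (Ball, 1989, for rank one; Barthe, 1998, in general).

**Fact 1.** *Let $\mathcal E$ be a Euclidean space. Let $\Gamma_i:\mathcal E\to\mathbb R^d$ be linear maps and $b_i>0$ be weights such that $\Gamma_i\Gamma_i^*=I$ and $\sum_ib_i\Gamma_i^*\Gamma_i=I$. Then all integrable $\varphi_i\ge0$ satisfy*

$$\int_{\mathcal E}\prod_i\varphi_i(\Gamma_iw)^{b_i}\,dw\le\prod_i\Big(\int_{\mathbb R^d}\varphi_i\Big)^{b_i}.$$

**Lemma B.1 (One step).** *Assume (3). Let $c$ be uniform in $\mathcal C_t$, where $t\ge1$, and give holder $i$ the share $X_i=c/\sqrt p+(Z_i-\bar Z)/\sqrt d$. Suppose that the holders, using private coins, write $pd$ bits if $t$ is odd and no bits if $t$ is even. A fixed holder then forms a list of at most $K$ codewords. The list contains $c$ with probability at most $K2^{-16D_t}$.*

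*Proof.* Let the holder guess a uniformly random member of its list, or a default codeword if the list is empty. It suffices to show that the guess is correct with probability at most $2^{4D_t}/|\mathcal C_t|$.

*Even $t$.* After rescaling, the holder sees $a+Z$, where $Z$ is standard Gaussian in $\mathbb R^{d'}$ and $a=c\sqrt{d/(p-1)}$. By (3), $\|a\|^2\le d'$. Since $\|v-a\|^2\ge\|v\|^2/2-\|a\|^2$, the density of the observation is at most $(2\pi)^{-d'/2}e^{d'/2-\|v\|^2/4}$ for every $c$. This envelope integrates to $(2e)^{d'/2}$. The guess is therefore correct with probability at most $(2e)^{d'/2}/|\mathcal C_t|$.

*Odd $t$.* Have the holder write its guess, so that the transcript has $n'=pd+20d$ bits. Rescale the inputs to $Y_i=\sqrt d\,X_i=a+W_i$, where $a=c\sqrt{d/p}$. The vector $W=(Z_i-\bar Z)_i$ is standard Gaussian on

$$\mathcal E=\Big\{w\in(\mathbb R^d)^p:\ \sum_iw_i=0\Big\}.$$

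Given the inputs, a transcript $\sigma$ has probability $\prod_if_{i,\sigma}(Y_i)$ for functions $f_{i,\sigma}$ with values in $[0,1]$. Let $q_\sigma$ be its probability when the inputs are instead independent standard Gaussians. Put $\varphi_i(v)=f_{i,\sigma}(v)e^{-\|v\|^2/2}\in[0,1]$, so that $\prod_i\int\varphi_i=(2\pi)^{pd/2}q_\sigma$.

On $\mathcal E$ we have $\sum_i\|a+w_i\|^2=d+\|w\|^2$. Hence

$$\Pr(\sigma\mid c)=(2\pi)^{-(p-1)d/2}\,e^{d/2}\int_{\mathcal E}\prod_i\varphi_i(a+w_i)\,dw .$$

Put $b=1-1/p$ and $\Gamma_iw=w_i/\sqrt b$. These maps satisfy the hypotheses of Fact 1 with all weights equal to $b$. Using $\varphi_i\le\varphi_i^b$ and $pb=p-1$,

$$\int_{\mathcal E}\prod_i\varphi_i(a+w_i)\,dw\le\prod_i\Big(b^{-d/2}\int\varphi_i\Big)^b=(2\pi/b)^{(p-1)d/2}\,q_\sigma^{\,b}.$$

Since $b^{-(p-1)}\le e$, we obtain $\Pr(\sigma\mid c)\le e^dq_\sigma^{1-1/p}$ for every $c$. The transcript determines the guess. By concavity and $\sum_\sigma q_\sigma=1$, the success probability is at most

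$$\frac{e^d}{|\mathcal C_t|}\sum_\sigma q_\sigma^{1-1/p}\le\frac{e^d\,2^{n'/p}}{|\mathcal C_t|}\le\frac{2^{4d}}{|\mathcal C_t|},$$

where the last step uses $p\ge20$. ∎

**Lemma B.2.** *Under (3), a deal is regular with probability at least $99/100$.*

*Proof.* At step $t\ge1$, the probability that two holders claim the same decoy is at most $2^{20D_t}p^2\,2^{-22D_t}\le p^22^{-2d'}$. Step $0$ has no decoys.

Each matrix $X_{t,c}$ is a sum of two matrices. The first has $p$ columns of norm $p^{-1/2}$, so its norm is at most $1$. The second has norm at most $\|Z\|/\sqrt d$, where $Z$ is a standard Gaussian matrix with at most $d$ rows and at most $d$ columns. Such a matrix satisfies $\Pr(\|Z\|>2\sqrt d+r)\le e^{-r^2/2}$ (Davidson and Szarek, 2001). Taking $r=6\sqrt d$ gives $\Pr(\|X_{t,c}\|>9)\le2^{-25d}$.

There are at most $T2^{20d}$ such matrices. The total failure probability is at most $Tp^22^{-2d'}+T2^{-5d}$, which is below $1/100$ by (4). ∎
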